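# A global dual error bound does not give a global linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds explain why first-order methods for linearly constrained convex problems converge linearly near the solution set. Zhang and Luo proved that, for polyhedral constraints, the dual error bound holds globally. We determine which global rate this bound supports. Let the polyhedron be accessed through projections, and let $\sigma$ be the error bound constant. We prove that every deterministic algorithm, and every randomized algorithm with bounded queries, needs $\Omega(\sigma\log^2(1/\epsilon)/\log^2\sigma)$ projections to reach accuracy $\epsilon$. This holds even when the objective is linear or a squared distance. Conversely, $O(\sigma\log^2(1/\epsilon))$ projections suffice. Hence, for each fixed $\sigma\ge100$, the best worst-case error after $k$ projections is $\exp(-\Theta(\sqrt k))$.

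## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\in P, \tag{1.1}$$

where $P=\{x\mid Gx\preceq h\}\subseteq\mathbb R^n$ is a polyhedron and $f$ is smooth and convex. Dual ascent, augmented Lagrangian methods, ADMM and the primal-dual hybrid gradient method (PDHG) treat $P$ by projection and $Ax=b$ by a multiplier $y$.

The classical error bound analysis of such methods gives a linear rate only near the solution set. Zhang and Luo [1] single out this locality as a weakness of the theory, and they remove it from the error bound. For strongly convex $f$, let $x(y)$ minimize the Lagrangian over $P$ and let $x^*$ solve (1.1). They prove

$$\|x(y)-x^*\|\le\sigma\|Ax(y)-b\|\quad\text{for all }y, \tag{1.2}$$

with $\sigma$ independent of $b$ and $h$, and they apply (1.2) to nonconvex problems.

This leaves open whether locality can also be removed from the rate. Does some algorithm solve (1.1) in $C(\sigma)\log(1/\epsilon)$ steps? The answer is yes when $P$ is affine, and also when only a feasible point is wanted [7]. We prove that in general it is no, and we find the correct dependence on $\epsilon$.

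### 1.1 Related works

Local error bounds give linear convergence of dual ascent [2] and of ADMM [3]. Dykstra's algorithm is asymptotically linear on polyhedra [4], but it can first stall for arbitrarily long [5]. The authors of [6] show how to skip such stalls when the halfspaces are explicit. These results concern particular algorithms, so they do not say whether the delay can always be avoided.

For linear programming, restarted PDHG converges linearly, with a constant that involves $b$ and the cost vector [8]. Even for totally unimodular $A$, the bound in [9] is linear in the size of these vectors. Cole, Hertrich, Tao and Végh [10] make this dependence logarithmic. Their iteration count is a polynomial in the dimensions and a circuit imbalance of $A$, multiplied by the cube of a logarithm.

Quadratic and bilinear instances give lower bounds of order $\sigma\log(1/\epsilon)$; see [8]. We are not aware of an earlier lower bound that exceeds order $\log(1/\epsilon)$ at a fixed error bound constant. We use the standard method of hiding a chain of coordinates by a rotation [11, 12, 13], together with Hajek's interpolation theorem for multimodular functions [14].

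### 1.2 Our contributions

1. We prove the lower bound $\Omega(\sigma\log^2(1/\epsilon)/\log^2\sigma)$. It applies to algorithms that know $f$, $A$ and $b$ and have unlimited computing power. Thus line searches, restarts, momentum and adaptive penalties cannot turn (1.2) into a linear rate depending on $\sigma$ alone. Optimization is also strictly harder than feasibility in this model.
2. We give a way to approximate certain smooth saddle functions by polyhedral ones while keeping their error bound constant. This makes the hard instance a polyhedron.
3. We verify that the lower bound is sharp in $\epsilon$, and sharp in $\sigma$ up to the factor $\log^2\sigma$.

**Remark.** The dimension and the number of facets of the hard polyhedron grow as $\epsilon\to0$, while (1.2) holds with a fixed $\sigma$. Linear rates that depend on the dimension, or on other features of $G$ such as the Hoffman constant used in [1] to estimate $\sigma$, are not excluded. We do not know whether the factor $\log^2\sigma$ can be removed.

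## 2 Preliminaries

### 2.1 Notations

1. $\Pi_P$ is the Euclidean projection onto $P$, and $N_P(x)$ is the normal cone at $x$.
2. $\operatorname{clip}_I$ is the projection onto an interval $I$, and $[N]=\{1,\dots,N\}$.
3. For a nonempty face $\Phi$ of $P$, including $P$ itself, $\operatorname{lin}\Phi$ is the span of $\Phi-\Phi$.
4. If $\Psi(w,c)$ is convex in $w$ and concave in $c$, then $\partial_w\Psi$ is its subdifferential and $\partial_c\Psi$ is its superdifferential.

### 2.2 Our main assumptions

Let $\chi(A,P)$ be the least $\chi\ge 0$ with the following property: for every face $\Phi$ and every $r\in A(\operatorname{lin}\Phi)$, some $d\in\operatorname{lin}\Phi$ satisfies $Ad=r$ and $\|d\|\le\chi\|r\|$. Each $\operatorname{lin}\Phi$ is the kernel of some rows of $G$, so $\chi(A,P)$ is bounded in terms of $A$ and $G$.

**Assumption 2.1.** For given $\theta\in\{0,1\}$ and $\sigma\ge1$:

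(a) $f(x)=g^Tx+\frac\theta2\|x\|^2$ for some $g$;

(b) $\|A\|\le1$ and $\chi(A,P)\le\sigma$;

(c) problem (1.1) has a primal-dual solution with $\|x^*\|\le1$ and $\|y^*\|\le1$.

The case $\theta=0$ is linear programming. The case $\theta=1$ is the projection of $-g$ onto the feasible set.

### 2.3 Stationary solutions and the error bound

We call $(x,y)$ a *KKT pair for* $(r,v)$ if

$$x\in P,\qquad Ax-b=r,\qquad v\in\nabla f(x)+A^Ty+N_P(x).$$

As in [1], the pair is *$\epsilon$-stationary* if this holds with $\|r\|,\|v\|\le\epsilon$. We then also call $x$ an $\epsilon$-stationary point. Let $X(r,v)$ be the set of minimizers of $f(x)-v^Tx$ over $\{x\in P\mid Ax=b+r\}$.

**Proposition 2.2.** *Let Assumption 2.1 hold. If $x\in X(r,v)$ and $r'\in AP-b$, then some $x'\in X(r',v)$ satisfies $\|x'-x\|\le\sigma\|r'-r\|$.*

Taking $\theta=1$, $v=0$ and $r'=0$ gives (1.2). The proof, in Appendix A, is the decomposition argument of [1] specialized to these objectives.

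### 2.4 First-order algorithms for (1.1)

An *algorithm* is given $n,f,A,b,\sigma$ and $\epsilon$. It adaptively queries points $z$, receives $\Pi_P(z)$, and finally outputs a point. Only projections are counted.

A deterministic algorithm is otherwise unrestricted. A randomized algorithm has *bounded queries* if its queries and output have norm at most some $B$, which may depend on $\sigma$ and $\epsilon$ but not on $n$.

### 2.5 Complexity result

**Theorem 2.3.** *Let $\theta\in\{0,1\}$, $\sigma\ge100$ and $0<\epsilon\le\sigma^{-20}$. Consider an algorithm that makes at most*

$$T\le\frac{\sigma\ln^2(1/\epsilon)}{6000\ln^2\sigma}$$

*projections.*

1. *If it is deterministic, there is an instance satisfying Assumption 2.1 on which its output is at distance greater than $\epsilon$ from every $\epsilon$-stationary point, and in particular from every solution.*
2. *If it is randomized with bounded queries, there is such an instance on which this happens with probability at least $0.99$.*

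The next two sections prove this theorem. Its sharpness follows from the next statement, which is proved in Appendix A.

**Proposition 2.4.** *Under Assumption 2.1 and for $0<\epsilon<1$, a deterministic algorithm finds an $\epsilon$-stationary pair with $\lceil77\sigma\rceil\lceil\log_2(1/\epsilon)\rceil^2$ projections.*

## 3 Complexity Analysis

The hard polyhedron is the epigraph of a sum of $M$ functions, each built on a chain of $N$ coordinates. Projecting onto an epigraph is a proximal step with a single step size $\lambda$. Chain $j$ is uncovered quickly only when $\lambda$ is near a scale particular to that chain. The scales are far apart, so the costs of the chains add up.

Put $\ell=\ln(1/\epsilon)$ and

$$S=\lfloor\sigma/5\rfloor,\quad M=\Big\lfloor\frac{\ell}{4\ln S}\Big\rfloor,\quad L=\lfloor\ell/4\rfloor,\quad K=SM,\quad N=KL,\quad n_0=MN,\quad\eta=\frac1M .$$

Then $S\ge\max\{20,\sigma/6\}$, $M\ge\ell/(5\ln S)$ and $L\ge\ell/5$. For $j\in[M]$ and $0\le k\le N$, define

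$$\rho_j=\frac1{KS^j},\quad\omega_k=\frac{(1+1/K)^{-k}}{8n_0},\quad a_{j,k}=\rho_j\omega_k,\quad s_{j,k}=\frac{a_{j,k}}{4K},\quad\varphi_k=\frac{\omega_k}{4K}.$$

The smallest of these numbers is $s_*=s_{M,N}$. Since $\ell\ge20\ln\sigma\ge92$,

$$\ln\frac{4S}{a_{M,N}}\le\ln(32S^3M^3L)+M\ln S+L\le0.15\ell+4\ln\ell+\frac\ell2\le\ell .$$

Therefore

$$\epsilon\le\frac{a_{M,N}}{4S},\qquad\text{or equivalently}\qquad\eta\epsilon\le s_*. \tag{3.1}$$

When we work with one chain, we drop the index $j$.

### 3.1 A saddle function

For $w,c\in\mathbb R^N$, define

$$\Psi_j(w,c)=\min_{0\le\zeta_k\le a_k}\ \max_{0\le\pi_k\le\omega_k}\ \sum_{k=1}^N\Big[\pi_k(\zeta_{k-1}-\zeta_k-\eta w_k-s_k)-\frac{\rho\pi_k^2}{8K}+(c_k+\varphi_k)\zeta_k+\frac{\zeta_k^2}{8K\rho}\Big], \tag{3.2}$$

with the conventions $\zeta_0=a_0$ and $\pi_{N+1}=0$. The unique saddle point $(\zeta,\pi)$ satisfies

$$\begin{aligned}\pi_k&=\operatorname{clip}_{[0,\omega_k]}\big((4K/\rho)(\zeta_{k-1}-\zeta_k-\eta w_k-s_k)\big),\\ \zeta_k&=\operatorname{clip}_{[0,a_k]}\big(4K\rho(\pi_k-\pi_{k+1}-c_k-\varphi_k)\big).\end{aligned} \tag{3.3}$$

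One can picture a row of blocks pushed from the left. Block $k$ moves by $\zeta_k$ against friction $\varphi_k$, and link $k$ has slack $s_k$ and carries force $\pi_k$.

**Lemma 3.1.**

*(a) The map $(w,c)\mapsto(\zeta,\pi)$ is Lipschitz, and $\nabla_w\Psi_j=-\eta\pi$, $\nabla_c\Psi_j=\zeta$. For fixed $c$, the map $w\mapsto\zeta$ is $2S$-Lipschitz.*

*(b) If $\eta w_k\le s_k$ and $c_k\le\varphi_k$ for all $k$, then $\zeta_k=a_k$ for all $k$.*

*(c) If $\zeta_q\le s_*/2$, and $|w_k|,|c_k|\le s_*/2$ for all $k>q$, then $\pi_k=\zeta_k=0$ for all $k>q$.*

**Proof.** (a) Add the variational inequalities for two parameter values. The bilinear terms cancel, leaving

$$\frac{\|\Delta\zeta\|^2}{4K\rho}+\frac{\rho\|\Delta\pi\|^2}{4K}\le-\Delta c^T\Delta\zeta-\eta\,\Delta w^T\Delta\pi .$$

This gives Lipschitz continuity, and Danskin's theorem gives the gradients. If $\Delta c=0$, the right side is at most $\frac{\rho}{4K}\|\Delta\pi\|^2+\frac{K\eta^2}{\rho}\|\Delta w\|^2$. Hence $\|\Delta\zeta\|\le2K\eta\|\Delta w\|=2S\|\Delta w\|$.

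(b) We have $a_{k-1}-a_k=4s_k$ and $\omega_k-\pi_{k+1}\ge\omega_k/(K+1)\ge3\varphi_k$. If $\zeta_{k-1}=a_{k-1}$, then (3.3) gives first $\pi_k=\omega_k$ and then $\zeta_k=a_k$. Induct on $k$.

(c) If $k>q$ and $\zeta_{k-1}\le s_*/2$, then (3.3) gives first $\pi_k=0$ and then $\zeta_k=0$. Induct on $k$. ∎

The next lemma will limit how far one proximal step travels along a chain.

**Lemma 3.2.** *Let $\lambda>0$, $0\le p<q\le N$ and $d=q-p\le K$. Suppose that in chain $j$, for all $p<k\le q$,*

$$\pi_k\ge\pi_{k+1}+\varphi_k+\frac{\zeta_k}{2\lambda},\qquad\zeta_{k-1}\ge\zeta_k+\frac{s_k}2+\frac{\lambda\eta^2\pi_k}2. \tag{3.4}$$

*Put $\kappa=\lambda S^{j+1}$. Then*

$$d\le3M\ln(13S)\qquad\text{and}\qquad d\le1+10M\sqrt{S\min\{\kappa,1/\kappa\}}.$$

**Proof.** Let $\tau=1/(24K)$, $Z_k=\zeta_k/a_p$ and $Y_k=\pi_k/\omega_p$. For the indices used below, $Z_k$ and $Y_k$ lie in $[0,1]$. Since $d\le K$, we have $\omega_k\ge\omega_p/3$ for $k\le q$. Also $\kappa=\lambda\eta/\rho$. So (3.4) implies

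$$Y_k\ge Y_{k+1}+\tau+\frac{\eta}{2\kappa}Z_k,\qquad Z_{k-1}\ge Z_k+\tau+\frac{\eta\kappa}2Y_k. \tag{3.5}$$

The quantity $E_k=Z_k+\kappa Y_{k+1}$ therefore satisfies

$$E_{k-1}\ge(1+\eta/2)E_k+(1+\kappa)\tau .$$

As $E_q\ge0$ and $E_p\le1+\kappa$, we obtain $(1+\eta/2)^d\le1+\eta/(2\tau)\le13S$. The first bound follows from $\ln(1+\eta/2)\ge\eta/3$.

By (3.5), both $Y_k$ and $Z_k$ are at least $(q-k)\tau$. Insert this into the last terms of (3.5) and sum each inequality over $k$. This gives

$$1\ge\frac{\eta\tau}4\max\{\kappa,1/\kappa\}\,d(d-1).$$

The second bound follows because $4/(\eta\tau)=96SM^2$. ∎

### 3.2 The hard polyhedron

Now let $w,c\in\mathbb R^{n_0}$ have coordinates indexed by $(j,k)\in[M]\times[N]$. Put

$$\Psi^0(w,c)=\sum_j\Psi_j(w_j,c_j),\qquad\mathcal W=[-1,1]^{n_0},\qquad\mathcal C=[-\omega_0,\omega_0]^{n_0}.$$

A *profile* is a vector $p\in\{0,\dots,N\}^M$. Coordinate $(j,k)$ is *$p$-hidden* if $k>p_j$.

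The chains that suit a step size $\lambda$ are those whose index is near

$$\nu(\lambda)=\operatorname{clip}_{[0,M+1]}(-1-\log_S\lambda),\qquad\nu(0)=M+1.$$

This function is uniformly continuous on $[0,\infty)$. Fix $\delta>0$ so small that:

- $24\delta\le s_*$;
- changing $(w,c)$ by at most $3\delta$ changes $\zeta$ by at most $s_*/4$, both in the $\ell_\infty$ norm;
- $|\lambda-\lambda'|\le\delta\sqrt{2n_0}$ implies $|\nu(\lambda)-\nu(\lambda')|\le1$.

The following approximation result is proved in Section 4.

**Proposition 3.3.** *There is a continuous function $\widehat\Psi$ on $\mathbb R^{n_0}\times\mathbb R^{n_0}$, convex in $w$ and concave in $c$, with these properties.*

*(a) For some locally finite subdivision of $\mathbb R^{n_0}$ into polytopes, $\widehat\Psi$ is separately affine in $w$ and in $c$ on every product of two cells.*

*(b) For $w,w'\in\mathcal W$ and $c,c'\in\mathcal C$,*

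$$|\widehat\Psi(w,c)-\widehat\Psi(w',c)-\widehat\Psi(w,c')+\widehat\Psi(w',c')|\le3S\|w-w'\|\,\|c-c'\|.$$

*(c) On $\mathcal W\times\mathcal C$ we have $|\widehat\Psi-\Psi^0|\le\delta$. There, in the $\ell_\infty$ norm, every element of $\partial_w\widehat\Psi$ is within $\eta\delta$ of $-\eta\pi$, and every element of $\partial_c\widehat\Psi$ is within $\delta$ of $\zeta$.*

*(d) If $\Psi^0$ is independent of the $p$-hidden coordinates of $(w,c)$ on an $\ell_\infty$ ball of radius $3\delta$, then so is $\widehat\Psi$ on the concentric ball of radius $2\delta$.*

Put $\Psi(w,c)=\widehat\Psi(w,c)-\delta\|c\|_1$. We write elements of $\partial_w\Psi$ as $-\eta\hat\pi$ and elements of $\partial_c\Psi$ as $\hat\zeta$. On $\mathcal W\times\mathcal C$ they satisfy

$$\|\hat\pi-\pi\|_\infty\le\delta,\qquad\|\hat\zeta-\zeta\|_\infty\le2\delta. \tag{3.6}$$

The *base instance* has variable $x=(u,w,t)\in\mathbb R^{n_0}\times\mathbb R^{n_0}\times\mathbb R$ and data

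$$F(u,w)=\max_{c\in\mathcal C}\{\Psi(w,c)-c^Tu\},\qquad P_0=\{(u,w,t)\mid w\in\mathcal W,\ t\ge F(u,w)\},$$

$$f(x)=t+\tfrac\theta2\|x\|^2,\qquad Ax=w,\qquad b=0 .$$

We need three facts about it. The first is also proved in Section 4.

**Lemma 3.4.** *The set $P_0$ is a polyhedron, and the base instance satisfies Assumption 2.1.*

**Lemma 3.5.** *Every $\epsilon$-stationary point of the base instance satisfies $u_{j,k}\ge a_{j,k}-2\delta$ for all $j,k$.*

**Proof.** Let $-\lambda$ be the $t$-component of the normal vector in the definition of stationarity. We have $|1+\theta t-\lambda|\le\epsilon$. Since $\Psi^0(w,0)\ge0$, we also have $t\ge\Psi(w,0)\ge-\delta$. So $\lambda\ge1/2$.

It follows that $t=F(u,w)$ and that the $u$-component of the normal vector is $-\lambda c$, where $c$ attains the maximum defining $F(u,w)$. Thus

$$\|\theta u-\lambda c\|\le\epsilon,\qquad\hat\zeta-u\in N_{\mathcal C}(c)\quad\text{for some }\hat\zeta\in\partial_c\Psi(w,c).$$

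If $c_k>0$, then $u_k\le\hat\zeta_k\le a_k+2\delta$, and therefore $c_k\le2(a_k+2\delta+\epsilon)\le4a_k\le\varphi_k$. So $c_k\le\varphi_k$ for every $k$. By (3.1), also $\eta w_k\le s_k$.

Lemma 3.1(b) now gives $\zeta_k=a_k$. Since $c_k<\omega_0$, we conclude that $u_k\ge\hat\zeta_k\ge a_k-2\delta$. ∎

For $z\in\mathbb R^{2n_0+1}$, let $z^{[p]}$ be $z$ with its $p$-hidden $u$- and $w$-coordinates set to zero. Put $\Delta(z)=z-\Pi_{P_0}(z)$.

**Lemma 3.6.** *From $p$ and $z^{[p]}$ alone one can determine a profile $q\ge p$, with*

$$\sum_j(q_j-p_j)\le35M\ln S,$$

*such that the following holds. If $\|z-z^{[p]}\|_\infty\le\delta$, then $\Delta(z)=\Delta(z^{[q]})$, and the $q$-hidden coordinates of this vector vanish.*

**Proof.** Write $z=(\bar u,\bar w,\bar t)$. For $\lambda\ge0$, let $\operatorname{prox}_\lambda(z)$ minimize $\lambda F(u,w)+\frac12\|(u,w)-(\bar u,\bar w)\|^2$ over $\mathbb R^{n_0}\times\mathcal W$. Then $(u,w,t)=\Pi_{P_0}(z)$ exactly when

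$$\lambda:=t-\bar t\ge0,\quad(u,w)=\operatorname{prox}_\lambda(z),\quad t\ge F(u,w),\quad\lambda\,(t-F(u,w))=0. \tag{3.7}$$

Call this number $\lambda(z)$.

*Step 1: choice of $q$.* Let $\nu'=\nu(\lambda(z^{[p]}))$. Set $q_j=\min\{N,p_j+d_j\}$, where

$$d_j=\begin{cases}1+\lfloor3M\ln(13S)\rfloor,&|j-\nu'|<2,\\ 2+\lfloor10MS^{1-|j-\nu'|/2}\rfloor,&|j-\nu'|\ge2.\end{cases}$$

Since $S\ge20$, we have $d_j\le K$ and

$$\sum_jd_j\le4+12M\ln(13S)+2M+\frac{20M}{1-S^{-1/2}}\le35M\ln S .$$

From now on assume $\|z-z^{[p]}\|_\infty\le\delta$. Projections are nonexpansive, so the choice of $\delta$ gives $|\nu(\lambda(z))-\nu'|\le1$.

*Step 2: a restricted saddle point.* Fix any $\lambda>0$ with $|\nu(\lambda)-\nu'|\le1$. Minimizing over $u$ shows that $\operatorname{prox}_\lambda(z)=(\bar u+\lambda c,w)$, where $(w,c)$ is the unique saddle point on $\mathcal W\times\mathcal C$ of

$$\Lambda(w,c)=\Psi(w,c)-c^T\bar u-\frac\lambda2\|c\|^2+\frac1{2\lambda}\|w-\bar w\|^2 .$$

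This $c$ attains the maximum defining $F(\bar u+\lambda c,w)$.

To identify the saddle point, first fix $w_k=\bar w_k$ and $c_k=0$ in all $q$-hidden coordinates. Let $(w,c)$ be the saddle point in the remaining variables. Its optimality conditions give $\hat\pi,\hat\zeta$ satisfying (3.6) such that, for $k\le q_j$,

$$w_k=\operatorname{clip}_{[-1,1]}(\bar w_k+\lambda\eta\hat\pi_k),\qquad c_k=\operatorname{clip}_{[-\omega_0,\omega_0]}\big((\hat\zeta_k-\bar u_k)/\lambda\big). \tag{3.8}$$

We claim that $\zeta_{q_j}\le6\delta$ in every chain with $q_j<N$.

Suppose that $\zeta_k>6\delta$ for some $k$ with $p_j<k\le q_j$. By (3.3), $\pi_k>\pi_{k+1}+c_k+\varphi_k$, and in particular $c_k<\omega_0$. Then (3.8) gives

$$c_k\ge(\zeta_k-3\delta)/\lambda\ge\zeta_k/(2\lambda).$$

This proves the first inequality of (3.4), and it shows that $\pi_k>2\delta$.

By (3.3) again, $\zeta_{k-1}>\zeta_k+\eta w_k+s_k$. As $\zeta_{k-1}\le a_0\le\eta$, we have $w_k<1$. Then (3.8) gives $w_k\ge\lambda\eta\pi_k/2-\delta$. This proves the second inequality of (3.4), and it shows that $\zeta_{k-1}>6\delta$.

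So if $\zeta_{q_j}>6\delta$, backward induction gives (3.4) for all $p_j<k\le q_j$. Lemma 3.2 then applies with $d=d_j$ and

$$\min\{\kappa,1/\kappa\}\le S^{-|j-\nu(\lambda)|}\le S^{1-|j-\nu'|}.$$

Its conclusion contradicts the definition of $d_j$. The claim follows.

*Step 3: removing the restriction.* By the claim and the choice of $\delta$, Lemma 3.1(c) applies throughout the $\ell_\infty$ ball of radius $3\delta$ about $(w,c)$. On that ball, $\Psi^0$ is thus independent of the $q$-hidden coordinates. By Proposition 3.3(d), on the ball of radius $2\delta$ these coordinates enter $\Lambda$ only through the separate terms

$$\frac{(w_k-\bar w_k)^2}{2\lambda}-\delta|c_k|-c_k\bar u_k-\frac\lambda2c_k^2 .$$

Since $|\bar u_k|\le\delta$, each term has its saddle point at $(\bar w_k,0)$. So $(w,c)$ is a local saddle point of $\Lambda$, and hence the global one.

The same splitting shows that $(w^{[q]},c)$ is the saddle point for the query $z^{[q]}$, and that $\Psi(w^{[q]},c)=\Psi(w,c)$. Consequently:

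- $\operatorname{prox}_\lambda(z)$ agrees with $(\bar u,\bar w)$ in the $q$-hidden coordinates;
- setting those coordinates to zero gives $\operatorname{prox}_\lambda(z^{[q]})$;
- $F$ has the same value at these two proximal points.

These statements hold for $\lambda=\lambda(z)$. If $\lambda(z)=0$, they follow by letting $\lambda\downarrow0$, because $\nu$ is constant near zero. The lemma now follows from (3.7). ∎

### 3.3 Lower bound proof

**Proof of Theorem 2.3.** Let $U,V\in\mathbb R^{D\times n_0}$ each have orthonormal columns, and put $Q=\operatorname{diag}(U,V,1)$. On $\mathbb R^D\times\mathbb R^D\times\mathbb R$, use the same formulas for $f,A,b$, and let

$$P=\{x\mid Q^Tx\in P_0\}.$$

The data $f,A,b$ do not depend on $Q$. Up to rotations, this is the base instance with unconstrained coordinates appended to $u$ and $w$. It therefore satisfies Assumption 2.1, and

$$\Pi_P(z)=z-Q\,\Delta(Q^Tz).$$

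If $x$ is $\epsilon$-stationary, then $Q^Tx$ is $\epsilon$-stationary for the base instance.

We answer the queries by a simulation that maintains a profile $p$, initially zero. The columns of $U$ and $V$ that are not $p$-hidden are called *revealed*. Given a query $z$, the revealed columns determine $(Q^Tz)^{[p]}$, and hence the profile $q$ of Lemma 3.6. We reveal the columns up to $q$, answer

$$z-Q\big(\Delta((Q^Tz)^{[q]})\big)^{[q]},$$

and replace $p$ by $q$. This answer depends only on revealed columns.

Call a query, or the output, *good* if $\|Q^Tz-(Q^Tz)^{[p]}\|_\infty\le\delta$ for the profile $p$ at the time it is made. Suppose all queries and the output are good. By Lemma 3.6, the simulated run is then the true run. Moreover,

$$T\le\frac{\sigma\ell^2}{6000\ln^2\sigma}<\frac{SML}{35\ln S}=\frac N{35\ln S}.$$

So the final profile has $\sum_jp_j<MN$, and some coordinate $(j,N)$ is still hidden. The corresponding $u$-coordinate of the output is at most $\delta$. By Lemma 3.5 and (3.1), the output is at distance at least $a_{j,N}-3\delta>\epsilon$ from every $\epsilon$-stationary point.

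It remains to make all these points good.

For a deterministic algorithm, take $D=n_0+T+1$. Choose each column at the moment it is revealed, orthogonal to the earlier columns of its matrix and to the corresponding block of every query so far. At the end, choose the remaining columns in the same way, orthogonal also to the output.

For a randomized algorithm, draw $U$ and $V$ independently and uniformly, and condition on the algorithm's random seed. In the simulation, the next query and the next indices to be revealed are functions of the columns already revealed. Each hidden column is therefore conditionally uniform on the unit sphere of a subspace of dimension at least $D-n_0$. By Chebyshev's inequality and a union bound, some point fails to be good with probability at most

$$\frac{2n_0(T+1)B^2}{\delta^2(D-n_0)}.$$

This is at most $0.01$ for large $D$. Averaging over $U$ and $V$ gives a fixed instance as claimed. ∎

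## 4 A Polyhedral Approximation with a Global Error Bound

The constant $\chi$ is a maximum over all faces, so an arbitrary polyhedral approximation may increase it greatly. We avoid this by interpolating the saddle function in $w$ and in $c$ on fixed triangulations, which controls its mixed derivative. Interpolation usually destroys convexity. Here it does not, because of the chain structure.

### 4.1 The proof of Proposition 3.3

A function $\psi:\mathbb R^N\to\mathbb R$ is *multimodular* if

$$(W_0,\dots,W_N)\mapsto\psi(W_1-W_0,\dots,W_N-W_{N-1})$$

is submodular. For $w\in\mathbb R^N$, write $W_k=w_1+\dots+w_k$, with $W_0=0$. For a mesh size $\mu>0$ and $\xi\in[0,1)$, define the rounding

$$[w]^\xi_k=\mu\big(\lfloor W_k/\mu+\xi\rfloor-\lfloor W_{k-1}/\mu+\xi\rfloor\big).$$

We have $\|[w]^\xi-w\|_\infty\le\mu$, and $[w]^\xi_k$ depends only on $w_1,\dots,w_k$.

The function $w\mapsto\int_0^1\psi([w]^\xi)\,d\xi$ is the continuous piecewise affine interpolant of $\psi$ on the Freudenthal triangulation of mesh $\mu$ in the coordinates $W_1,\dots,W_N$. Each simplex of this triangulation has an edge of length $\mu$ in every coordinate direction. We use the following known theorem.

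**Proposition 4.1** (Hajek [14]; see also [15, Section 7.7]). *If $\psi$ is multimodular, this interpolant is convex.*

**Lemma 4.2.** *The functions $\Psi_j(\cdot,c)$ and $-\Psi_j(w,\cdot)$ are multimodular.*

**Proof.** An extended-real convex function of the difference of two variables is submodular. Sums and partial minima of submodular functions are submodular [16].

Maximizing over $\pi$ in (3.2) expresses $\Psi_j$ as the minimum over $\zeta$ of a sum of convex functions of the quantities $\zeta_k$ and $\zeta_{k-1}-\zeta_k-\eta w_k$. Put $w_k=W_k-W_{k-1}$, with $W_0$ now free, and $\zeta'_k=\zeta_k+\eta W_k$. These quantities become $\zeta'_k-\eta W_k$ and $\zeta'_{k-1}-\zeta'_k$, where $\zeta'_0=a_0+\eta W_0$. The sum is thus submodular in $(\zeta',\eta W)$. Minimizing over $\zeta'$ proves the first claim.

Minimizing first over $\zeta$ in (3.2) expresses $-\Psi_j$ as the minimum over $\pi$ of a sum of convex functions of $\pi_k$ and $\pi_k-\pi_{k+1}-c_k$. Put $c_k=C_k-C_{k-1}$ and $\pi'_k=\pi_k+C_{k-1}$. These quantities become $\pi'_k-C_{k-1}$ and $\pi'_k-\pi'_{k+1}$, where $\pi'_{N+1}=C_N$. The second claim follows in the same way. ∎

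**Proof of Proposition 3.3.** Let $\widetilde\Psi_j$ be the convolution of $\Psi_j$ with a smooth probability density supported in an $\ell_\infty$ ball of radius $\gamma\le\delta/2$ about zero. Lemma 4.2 remains true for $\widetilde\Psi_j$, and Lemma 3.1(a) gives $\|\nabla^2_{wc}\widetilde\Psi_j\|\le2S$. For $\mu\le\delta/2$, define

$$\widehat\Psi_j(w,c)=\int_0^1\!\!\int_0^1\widetilde\Psi_j([w]^\xi,[c]^{\xi'})\,d\xi\,d\xi',\qquad\widehat\Psi(w,c)=\sum_j\widehat\Psi_j(w_j,c_j).$$

By Proposition 4.1, $\widehat\Psi$ is convex in $w$ and concave in $c$. Property (a) holds by construction.

Work in the cumulative coordinates $(W,C)$ on a product of two simplices. Each first partial derivative of $\widehat\Psi_j$ is an average of difference quotients of $\widetilde\Psi_j$ along edges. Each mixed derivative $\partial^2\widehat\Psi_j/\partial W_k\partial C_i$ is a mixed difference quotient over a product of two edges. As $\mu\to0$, these quotients converge to the corresponding derivatives of $\widetilde\Psi_j$, uniformly on compact sets. The same holds in the coordinates $(w,c)$, which differ by a fixed linear map.

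Subgradients and supergradients of $\widehat\Psi_j$ are convex combinations of gradients on adjacent simplices. Since $\Psi_j$ is continuously differentiable, choosing first $\gamma$ and then $\mu$ small gives (c).

For small $\mu$, we also have $\|\nabla^2_{wc}\widehat\Psi\|\le3S$ on every product of cells that meets $\mathcal W\times\mathcal C$. Here we use that this matrix is block diagonal over the chains. Cut the segments $[w,w']$ and $[c,c']$ into pieces lying in single cells. Summing over pairs of pieces gives (b).

Finally, $\widehat\Psi_j(w,c)$ is an average of values of $\Psi_j$ at points within $\ell_\infty$ distance $\delta$ of $(w,c)$. The first $p_j$ coordinates of those points depend only on the first $p_j$ coordinates of $w$ and $c$. This gives (d). ∎

### 4.2 Estimate of the error bound constant

**Lemma 4.3.** *Let $\psi,\psi'$ be proper convex functions with the same domain, which contains $z$. Suppose that*

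$$|(\psi'-\psi)(z')-(\psi'-\psi)(z)|\le\gamma\|z'-z\|$$

*for all $z'$ in that domain. Then every $e\in\partial\psi(z)$ is within distance $\gamma$ of an element of $\partial\psi'(z)$.*

**Proof.** The point $z$ minimizes $z'\mapsto\psi'(z')-e^Tz'+\gamma\|z'-z\|$. Apply the subdifferential sum rule. ∎

**Proof of Lemma 3.4.** By Proposition 3.3(a), $\Psi(w,\cdot)$ is affine on the cells of a finite subdivision of $\mathcal C$ that does not depend on $w$. The maximum defining $F$ can thus be taken over finitely many points $c$. Each $\Psi(\cdot,c)$ is convex and piecewise affine on $\mathcal W$, so $P_0$ is a polyhedron. By (3.6) and $\omega_0=1/(8n_0)$, the function $F$ is $\frac13$-Lipschitz on $\mathbb R^{n_0}\times\mathcal W$.

We next bound $\chi$. Let $\Phi$ be a face, let $(u,w,t)\in\Phi$, and let $w'\in A\Phi$. It suffices to find $(u',w',t')\in\Phi$ within distance $\sigma\|w'-w\|$ of $(u,w,t)$. The face is the set of minimizers over $P_0$ of some function $c^Tu+y^Tw+\tau t$, and we may scale so that $\tau\in\{0,1\}$.

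If $\tau=0$, then $c=0$. Take $u'=u$ and $t'=t+F(u,w')-F(u,w)$.

If $\tau=1$, then $c\in\mathcal C$, because the minimum is finite. By conjugacy, the points of $\Phi$ above $w'$ are exactly the points $(u',w',F(u',w'))$ with $u'$ a supergradient at $c$ of $\Psi(w',\cdot)$ restricted to $\mathcal C$. The same holds above $w$. By Proposition 3.3(b), the function $\Psi(w',\cdot)-\Psi(w,\cdot)$ is $3S\|w'-w\|$-Lipschitz on $\mathcal C$. Lemma 4.3 gives such a $u'$ with $\|u'-u\|\le3S\|w'-w\|$.

In both cases the distance is at most $\frac43(3S+1)\|w'-w\|\le\sigma\|w'-w\|$. So $\chi(A,P_0)\le\sigma$.

It remains to check Assumption 2.1(c). Take $\hat\zeta\in\partial_c\Psi(0,0)$. Then $F(\hat\zeta,0)=\Psi(0,0)\le F(u,0)$ for all $u$. So $\hat x=(\hat\zeta,0,\Psi(0,0))$ minimizes $t$ over the feasible set. We have $\|\hat\zeta\|\le1/4$ and $|\Psi(0,0)|\le M\omega_0^2+\delta\le1/8$, and hence $\|\hat x\|\le1/2$.

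For $\theta=0$, take $x^*=\hat x$. For $\theta=1$, the solution satisfies $\|x^*\|\le\|\hat x\|$, because $\hat x$ minimizes $t$. A multiplier $y^*$ exists because the constraints are linear. The associated normal vector has $w$-component $-y^*$ and $t$-component $-(1+\theta t^*)$. Since $w=0$ is interior to $\mathcal W$, the Lipschitz bound on $F$ gives $\|y^*\|\le(1+\theta t^*)/3\le1$. ∎

## Appendix A: Proofs of Propositions 2.2 and 2.4

**Proof of Proposition 2.2.** First allow any $\theta>0$. The solution $x(s)$ for the right-hand side $b+r+s(r'-r)$ is continuous in $s\in[0,1]$ by [1, Section 4].

For each face $\Phi$, the values of $s$ for which $x(s)$ lies in the relative interior of $\Phi$ form an interval. This is because the normal cone is constant there, so the KKT conditions are preserved by convex combinations.

For two values in this interval, the difference $\Delta x$ lies in $\operatorname{lin}\Phi$. By optimality, $\theta\Delta x$ is orthogonal to $\operatorname{lin}\Phi\cap\ker A$. So $\Delta x$ is the shortest vector of $\operatorname{lin}\Phi$ with image $A\Delta x$, and $\|\Delta x\|\le\sigma\|A\Delta x\|$. Sum over the finitely many intervals.

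For $\theta=0$, add $\frac{\theta'}2\|\cdot-x\|^2$ to the objective. The point $x$ remains optimal for $r$. Apply the first case, and take a limit point of the resulting solutions as $\theta'\downarrow0$. ∎

**Lemma A.1.** *Let $(x_i,y_i)$ be a KKT pair for $(r_i,v_i)$, $i=1,2$. Then there is a KKT pair $(\bar x,\bar y)$ for $(r_1,v_2)$ with*

$$\|\bar x-x_2\|\le\sigma\|r_1-r_2\|,\qquad\|\bar y-y_1\|\le\sigma\|v_1-v_2\|.$$

**Proof.** Proposition 2.2 gives $\bar x$. Let $H(r,v)$ be the optimal value of the problem defining $X(r,v)$, and put $v(s)=v_1+s(v_2-v_1)$. For $r\in AP-b$, this problem is solvable at $s=0$ and $s=1$ by Proposition 2.2, and hence for all $s\in[0,1]$.

The function $s\mapsto H(r,v(s))$ is concave and Lipschitz. Where it is differentiable, its derivative is $-(v_2-v_1)^Tx$ for every $x\in X(r,v(s))$. Integrating and using Proposition 2.2 gives

$$|H(r,v_2)-H(r,v_1)-H(r_1,v_2)+H(r_1,v_1)|\le\sigma\|v_1-v_2\|\,\|r-r_1\|.$$

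The multipliers for $(r_1,v)$ are the negatives of the subgradients of $H(\cdot,v)$ at $r_1$. Lemma 4.3 now gives $\bar y$. ∎

**Lemma A.2.** *Let $(\bar x,\bar y)$ be a KKT pair for $(r,v)$, let $\alpha,\beta>0$, and suppose that*

$$\|x^0-\bar x\|^2/\alpha^2+\|y^0-\bar y\|^2/\beta^2\le R^2.$$

*Starting from $(x^0,y^0)$, one can use $k$ projections to compute $(r',v')$ and a KKT pair for it, with $\|r'-r\|\le6\alpha R/k$ and $\|v'-v\|\le6\beta R/k$.*

**Proof.** In the variable $z=(x/\alpha,y/\beta)$, the operator

$$\mathcal T(z)=\big((\nabla f(x)+N_P(x)+A^Ty-v)/\beta,\ (b+r-Ax)/\alpha\big)$$

is maximal monotone. Let $\mathcal M=\begin{pmatrix}2I&-A^T\\-A&2I\end{pmatrix}$, so that $I\preceq\mathcal M\preceq3I$. The map $\mathcal J=(\mathcal M+\mathcal T)^{-1}\mathcal M$ is nonexpansive in the $\mathcal M$-norm. It is the PDHG step [17]

$$x^+=\Pi_P\Big(\frac{x-\tau(g+A^Ty-v)}{1+\tau\theta}\Big),\qquad y^+=y+\frac{A(2x^+-x)-b-r}{4\tau},\qquad\tau=\frac\alpha{2\beta}.$$

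By [18], the Halpern iteration $z^{i+1}=\frac1{i+2}z^0+\frac{i+1}{i+2}\mathcal Jz^i$ satisfies

$$\|z^i-\mathcal Jz^i\|_{\mathcal M}\le\frac{2\|z^0-\bar z\|_{\mathcal M}}{i+1}$$

for every fixed point $\bar z$. Hence $\mathcal M(z^{k-1}-\mathcal Jz^{k-1})$ is an element of $\mathcal T(\mathcal Jz^{k-1})$ of norm at most $6R/k$. Return $\mathcal Jz^{k-1}$. ∎

**Proof of Proposition 2.4.** We scale the two residuals separately, in the spirit of double scaling for network flows [19].

Let $J=\lceil\log_2(1/\epsilon)\rceil$. Set $x_{ij},y_{ij},r_{ij},v_{ij}$ to zero when $i=0$ or $j=0$. For $(i,j)\in[J]^2$ in lexicographic order, apply Lemma A.2 with

$$\alpha=2^{j-2i},\quad\beta=2^{i-2j},\quad(r,v)=(r_{i,j-1},v_{i-1,j}),\quad(x^0,y^0)=(x_{i-1,j},y_{i,j-1}),\quad k=\lceil77\sigma\rceil .$$

Call the result $(x_{ij},y_{ij})$; it is a KKT pair for $(r_{ij},v_{ij})$.

We show by induction that $\|r_{ij}\|\le2^{j-2i}$ and $\|v_{ij}\|\le2^{i-2j}$. The induction hypothesis gives

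$$\|r_{i,j-1}\|\le\alpha/2,\quad\|r_{i-1,j}\|\le4\alpha,\quad\|v_{i-1,j}\|\le\beta/2,\quad\|v_{i,j-1}\|\le4\beta .$$

Apply Lemma A.1 to the entries $(i,j-1)$ and $(i-1,j)$. It gives a KKT pair for $(r,v)$ with $\|\bar x-x^0\|\le4.5\sigma\alpha$ and $\|\bar y-y^0\|\le4.5\sigma\beta$.

If one of these entries has a zero index, use $(x^*,y^*)$ in its place. The same bounds hold, because that entry has zero residuals, $\|x^*\|\le2\alpha$ when $i=1$, and $\|y^*\|\le2\beta$ when $j=1$.

So Lemma A.2 applies with $R=4.5\sqrt2\,\sigma$, and $6R/k\le1/2$. Hence $\|r_{ij}\|\le\alpha$ and $\|v_{ij}\|\le\beta$. At $(J,J)$, both residuals are at most $2^{-J}\le\epsilon$. ∎

## References

[1] J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv preprint, June 2020; *SIAM J. Optim.*, 2022.

[2] Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. *Math. Oper. Res.*, 1993.

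[3] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 2017.

[4] F. Deutsch and H. Hundal. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. *Numer. Funct. Anal. Optim.*, 1994.

[5] H. H. Bauschke, R. S. Burachik, D. B. Herman and C. Y. Kaya. On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections. *Optim. Lett.*, 2020.

[6] C. Vestini and I. Kempf. Fast-forwarding stalling in Dykstra's algorithm. arXiv:2511.18132.

[7] I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.

[8] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[9] O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988.

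[10] R. Cole, C. Hertrich, Y. Tao and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[14] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.*, 1985.

[15] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

[17] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

[18] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.

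[19] R. K. Ahuja, A. V. Goldberg, J. B. Orlin and R. E. Tarjan. Finding minimum-cost flows by double scaling. *Math. Program.*, 1992.
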